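# Step Lengths Alone: Polylogarithmic Bounds in Fixed Dimension for Price-Directed BOXSTEP and Smooth Gradient Ascent

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Introduction
2. The method and its step rule
3. Proof of the bound
4. Implementation: suboptimizing the local problem
5. Application: gradient ascent
6. Application: comparison with line search and subgradient optimization
7. Conclusion

## 1. Introduction

This paper asks how much an ascent method can gain from its step lengths when it has no choice of direction. Suppose that a concave function $v$ on $\mathbb R^n$ has a maximizer at distance $D$ from our starting point. The BOXSTEP method of Hogan, Marsten and Blankenship [10] maximizes $v$ over a box of radius $\beta$, recenters the box at the local solution, and repeats. It needs on the order of $D/\beta$ boxes merely to cover the distance. Its authors proposed longer moves, chosen by line search, but found them useful in only some of their problems. They also observed that ascent methods, unlike cutting plane methods, do not accumulate information.

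We show that information can be accumulated through the step length alone. The idea is easiest to see on a narrow ridge. Most directions point across the ridge, and long steps along them are wasted. We therefore keep shortening the steps while the directions stay close to one subspace. Concavity then forces a direction out of that subspace, and only along such a direction do we take a long step. This device is nested once for each dimension.

The result is a deterministic step rule that sees only the directions and the centers. It has the following properties, where $C_n$ depends only on $n$.

* For every finite concave function on $\mathbb R^n$ with a maximizer, BOXSTEP finds an exact optimum in at most $C_n\log_2^n(2+D/\beta)$ moves, if each move follows the supergradient supplied by the dual prices of the local problem. For a round box this is the search direction of [10]. For a cube it is in general a different direction.
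* For every concave function on $\mathbb R^n$ with a maximizer and an $L$-Lipschitz gradient, plain gradient ascent reaches a gradient of norm less than $\eta$ in at most $C_n\log_2^n(2+LD/\eta)$ steps. No momentum, scaling matrix or growth condition is involved.

For round boxes and unit steps, Gruntkowska et al. [9] proved termination after $\lceil D^2/\beta^2\rceil$ boxes. Richtárik and Li [15] improved this to $O(1+D/\beta)$ in fixed dimension. Carmon et al. [2] use momentum to reach an approximate solution in $(D/\beta)^{2/3}$ boxes, up to logarithmic factors.

Acceleration of the gradient method by step lengths has been studied by Grimmer [8] and by Altschuler and Parrilo [1]. The bound in [1] grows like the $0.786$ power of the condition number. The closest results to ours are those of Kelner et al. [11] and of Davis, Drusvyatskiy and Jiang [5]. The former nest long and short steps, and obtain polylogarithmic dependence on the condition number for sums of noninteracting, well-conditioned functions. The latter obtain nearly linear local convergence under fourth-order growth. We know of no earlier polylogarithmic bound of this kind for all smooth concave functions, even in the plane. Alternating short and long moves goes back to the ravine method [6], and shortening the step when the direction oscillates goes back to Kesten [12].

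Our bounds are of interest only in fixed dimension, since $C_n$ is doubly exponential in $n$. The objective may decrease at some steps. Cutting plane methods, which may jump anywhere, remain faster [14]. What the results show is that in fixed dimension the slowness of these ascent methods is not forced by their directions.

Section 2 states the method and the main theorem, and section 3 proves it. Section 4 allows the local problems to be solved inexactly. Section 5 treats smooth functions. Section 6 shows that exact line search gives no comparable gain, and that no step rule can do so for ordinary subgradient optimization. Section 7 lists open questions.

## 2. The method and its step rule

Consider the problem

$$(P)\qquad \max_{y\in\mathbb R^n} v(y),$$

where $v:\mathbb R^n\to\mathbb R$ is concave and has a maximizer $y^*$. Any constraints are assumed to have been absorbed into $v$ by an exact penalty. We write $|\cdot|$ for the Euclidean norm.

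Let $B$ be a compact convex set that contains the ball of radius $\beta$ about the origin and lies in the cube $[-\beta,\beta]^n$. If $z$ maximizes $v$ over the box $y+B$, the optimality conditions give a supergradient $g$ of $v$ at $z$ such that $z$ also maximizes $x\mapsto g\cdot x$ over the box. We call $g$ a *price vector*.

**Price-directed BOXSTEP**

**Step 1:** Take any $y^1$, and set $t=1$.

**Step 2:** Find a maximizer $z^t$ of $v$ over $y^t+B$ and a price vector $g^t$. If $g^t=0$, stop: $z^t$ solves (P).

**Step 3:** Put $u^t=g^t/|g^t|$, obtain $s_t\ge\beta$ from the step rule below, and set

$$y^{t+1}=y^t+s_tu^t. \tag{2.1}$$

Increase $t$ by one and return to Step 2.

If $B$ is a ball, then $z^t=y^t+\beta u^t$. In that case (2.1) reads $y^{t+1}=y^t+\theta_t(z^t-y^t)$ with $\theta_t\ge1$, which is the extrapolation of [10] with a different choice of $\theta_t$.

The step rule uses the constants

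$$A=(20n)^{n+1},\qquad \gamma=\frac1{64A},\qquad r_0=\frac\beta\gamma,\qquad \varepsilon_k=\gamma^{5^k},\qquad M_k=\frac{\gamma}{4n\varepsilon_k^2}.$$

Each $M_k$ is an integer. Put $c_0=1$ and $c_k=\varepsilon_k^4$ for $k\ge1$. A unit vector is *outside* a subspace of dimension $k$ if its distance from that subspace is at least $c_k$. Thus every direction is outside $\{0\}$, and none is outside $\mathbb R^n$.

The rule is built from a recursive routine. Its arguments are a subspace $V$ of dimension $k\ge1$ and a number $\rho\ge r_0$. To "take a step" always means to carry out (2.1) along the current direction $u^t$.

**SEARCH$(V,\rho)$**

**Step 3a:** Set $R=\rho$.

**Step 3b:** Begin a *round* of scale $R$, whose *anchor* is the current center. If $\varepsilon_k^2R<r_0$, take steps of length $\beta$ for as long as the call lasts.

**Step 3c:** Otherwise perform $M_k$ *sweeps*. A sweep starts with $W=\{0\}$ and does the following $k$ times.

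* (i) While the current direction is not outside $W$, call SEARCH$(W,\varepsilon_k^2R)$.
* (ii) Replace $W$ by the span of $W$ and the projection of the current direction on $V$. Then take one step of length $\varepsilon_kR$. This is an *own step* of the round.

**Step 3d:** Halve $R$ and go to Step 3b.

All active calls are examined after every step, at whatever depth it was taken. A call *escapes* if the new center is at distance at least $R$ from the anchor of its current round. It is *interrupted* if the new direction is outside its subspace $V$. The outermost call that escapes or is interrupted ends at once, together with all calls nested in it.

**The step rule** executes SEARCH$(\mathbb R^n,2^ir_0)$ for $i=0,1,2,\dots$, starting each call when the previous one ends. It needs $n$ and $\beta$, but not $D$.

We isolate the one property of the directions that the analysis uses. A *run* is a finite sequence of steps (2.1), for $t=1,\dots,T$, with $|u^t|=1$ and $s_t\ge\beta$. A point $p$ is *ahead of* step $t$ if

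$$u^t\cdot(p-y^t)\ge\beta .$$

The run is *regular* if there are numbers $F_t$ and points $z^t$ such that

$$|z^t-y^t|\le2\sqrt n\,\beta,\qquad\text{and}\qquad z^\tau\text{ is ahead of step }t\text{ whenever }F_\tau\ge F_t. \tag{2.2}$$

**Theorem 1:** Suppose that the step lengths of a regular run in $\mathbb R^n$ are given by the step rule, and that some point $y^*$ is ahead of every step. Let $D=|y^*-y^1|$. Then every center lies within $2D$ of $y^*$, and

$$T\le C_n\log_2^n(2+D/\beta),\qquad C_n=2\gamma^{-5^{n+1}}.$$

**Theorem 2:** If $v$ is finite and concave on $\mathbb R^n$ and has a maximizer at distance $D$ from $y^1$, then price-directed BOXSTEP stops with an exact solution of (P) after at most $C_n\log_2^n(2+D/\beta)$ moves.

**Proof:** Suppose that $g^t\ne0$ and $v(p)\ge v(z^t)$. The supergradient inequality gives $u^t\cdot(p-z^t)\ge0$. The box contains $y^t+\beta u^t$, so $u^t\cdot(z^t-y^t)\ge\beta$. Hence $p$ is ahead of step $t$. The moves therefore form a regular run with $F_t=v(z^t)$, and $y^*$ is ahead of all of them. Theorem 1 applies. Q.E.D.

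## 3. Proof of the bound

Fix a regular run. A *segment* $I$ is a nonempty set of consecutive steps. A step is *short* if $s_t=\beta$ and *long* otherwise. The *length* of $I$ is the sum of its $s_t$. Its *overshoot* $E(I)$ is the sum of $s_t^2$ over its long steps.

Choose $\tau\in I$ with $F_\tau$ largest, and put $F(I)=F_\tau$ and $z(I)=z^\tau$. By (2.2), $z(I)$ is ahead of every step of $I$. The first lemma is the usual distance estimate for subgradient steps.

**Lemma 1:** Let $I$ lead from the center $x$ to the center $x'$ and contain $m$ short steps. If $p$ is ahead of every step of $I$, then

$$|x'-p|^2+m\beta^2+2\sum_{t\in I\text{ long}}s_t\,u^t\cdot(p-y^t)\ \le\ |x-p|^2+E(I), \tag{3.1}$$

and every term on the left is nonnegative. If $r\ge r_0$ and $E(I)\le\gamma r^2$, then

$$|x'-z(I)|\le\sqrt{2\gamma}\;r\le\frac r{100n}. \tag{3.2}$$

**Proof:** Step $t$ changes the squared distance to $p$ by $s_t^2-2s_tu^t\cdot(p-y^t)$. For a short step this is at most $-\beta^2$. Summing gives (3.1).

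Now apply (3.1) with $p=z(I)=z^\tau$ to the part of $I$ that begins with step $\tau$. This gives $|x'-z(I)|^2\le4n\beta^2+\gamma r^2$. Finally, $4n\beta^2\le\gamma r_0^2$ and $A\ge400n^2$. Q.E.D.

The next lemma says that displacements with little overshoot add up linearly. It is a perturbed form of the argument by which Manselli and Pucci [13] bounded the length of steepest descent curves; see also [3]. The use of Carathéodory's theorem and a finite net follows [4].

**Lemma 2:** Let $I_1,\dots,I_m$ be consecutive segments, with $I_i$ leading from $x_{i-1}$ to $x_i$. Suppose that $r\ge r_0$, and that $|x_i-x_{i-1}|\ge r$ and $E(I_i)\le\gamma r^2$ for every $i$. Then

$$|x_m-x_0|\ge\frac r4\max\{1,m/A\}.$$

**Proof:** Put $w_i=z(I_i)$, so that $|w_i-x_i|\le\sqrt{2\gamma}\,r$. If $F(I_{i+1})\le F(I_i)$, then $w_i$ is ahead of every step of $I_{i+1}$, and (3.1) gives $|x_{i+1}-w_i|\le\sqrt{3\gamma}\,r$. This contradicts $|x_{i+1}-x_i|\ge r$. So the numbers $F(I_i)$ increase, and $w_l$ is ahead of every step of $I_1,\dots,I_l$. By (3.1),

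$$|x_j-w_l|^2\le|x_i-w_l|^2+(j-i)\gamma r^2\qquad(0\le i<j\le l\le m). \tag{3.3}$$

We use induction on $m$. The case $m=1$ is clear. Let $m\ge2$ and $\mu=\max\{1,m/A\}$. For $0<j-i<m$ the induction hypothesis gives

$$|x_j-x_i|\ge\frac r4,\qquad |x_j-x_i|^2\ge\frac{(j-i)r^2}{16A}\ge(j-i)\gamma r^2. \tag{3.4}$$

Fix $i\le m-2$. For $i<j\le m-1$ let $e_j$ be the unit vector along $x_j-x_i$. If $i<j<l\le m-1$, expanding (3.3) and using (3.4) gives $e_j\cdot(w_l-x_i)\ge0$. Since $|w_l-x_l|\le r/(100n)$ and $|x_l-x_i|\ge r/4$, it follows that $e_j\cdot e_l\ge-1/(2n)$.

Any point of the convex hull of the $e_j$ is a convex combination of at most $n+1$ of them. The sum $q$ of the squared weights is then at least $1/(n+1)$. The squared norm of the point is therefore at least

$$q-\frac{1-q}{2n}\ge\frac1{2n+2}\ge\frac1{4n^2}.$$

Normalizing the point of least norm in the hull, we obtain a unit vector whose inner product with every $e_j$ is at least $1/(2n)$.

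Fix a $1/(4n)$-net of the unit sphere with at most $(9n)^n$ points. For each $i\le m-2$, some point $\zeta_i$ of the net satisfies

$$\zeta_i\cdot(x_j-x_i)\ge\frac r{16n}\qquad(i<j\le m-1).$$

At least $(m-1)/(9n)^n$ indices share the same $\zeta_i$. List them in increasing order, append $m-1$, and add the inequalities for consecutive entries. This shows that $\{x_0,\dots,x_m\}$ has diameter at least

$$\frac{(m-1)r}{16n(9n)^n}\ge\frac{mr}A.$$

The diameter is also at least $r$, and so it is at least $\mu r$.

On the other hand, (3.3) places every $x_j$ within $|x_0-w_m|+\sqrt{m\gamma}\,r$ of $w_m$. Since $\sqrt{m\gamma}\le\mu/8$,

$$\mu r\le2|x_0-x_m|+\frac r{50}+\frac{\mu r}4 .$$

Hence $|x_0-x_m|\ge\mu r/4$. Q.E.D.

Assume from now on that the steps come from the step rule. Calls and rounds may be cut short by an enclosing call or by the end of the run, and the bounds below include these cases. Two facts follow directly from the way calls end:

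* every step taken during SEARCH$(V,\rho)$ has a direction that is not outside $V$;
* every step of a round of scale $R$ starts at distance less than $R$ from the anchor.

**Lemma 3:** Consider a call SEARCH$(V,\rho)$ with $\dim V=k\ge1$ and $\rho\ge r_0$. Let $\ell\ge1+\log_2(\rho/r_0)$, and write $\varepsilon=\varepsilon_k$.

(a) A round of scale $R$ has overshoot at most $\gamma R^2/2$, length at most $\varepsilon^{-3}R/2$, and at most $\varepsilon^{-5}\ell^{k-1}$ steps.

(b) The call has at most $\ell$ rounds, overshoot at most $\gamma\rho^2$, length at most $\varepsilon^{-3}\rho$, and at most $\varepsilon^{-5}\ell^k$ steps.

(c) The call can escape only in its first round.

**Proof:** We use induction on $k$. For $k=1$ there are no nested calls, so no induction hypothesis is needed.

A round of scale $R$ has a successor only if $\varepsilon^2R\ge r_0$. So every round has scale at least $r_0$, and there are at most $\ell$ rounds. Part (b) then follows from (a) by summation.

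*Proof of (a).* Suppose first that $\varepsilon^2R<r_0$, so that the round consists of $m$ short steps. Its overshoot is zero. If $m\ge2$, the segment $I$ formed by its first $m-1$ steps ends within $R$ of the anchor. Lemma 1 with $p=z(I)$ gives $(m-1)\beta^2\le(1.01R)^2$. In every case, therefore, $m\le2(R/\beta)^2$. Since $R/\beta<\gamma^{-1}\varepsilon^{-2}$ and $\varepsilon\le\gamma^5$, we get $m\le\varepsilon^{-5}$ and $m\beta\le\varepsilon^{-3}R/2$.

Now suppose that $r=\varepsilon^2R\ge r_0$. The round executes (i) and (ii) at most $kM_k\le\gamma/(4\varepsilon^2)$ times each. Consider one execution of the loop (i). Every call that it makes, except possibly the last, ends by escaping. By (b) and (c) in lower dimension, these calls are consecutive segments that satisfy the hypotheses of Lemma 2. They begin and end within $R$ of the anchor. Thus the loop makes at most

$$1+\frac{8AR}r\le\frac{9A}{\varepsilon^2}$$

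calls. The round as a whole makes at most $9A\gamma/(4\varepsilon^4)\le\varepsilon^{-4}/4$ direct calls.

Note that $\varepsilon_{k-1}^5=\varepsilon$. By (b) in lower dimension, each direct call has overshoot at most $\gamma\varepsilon^4R^2$, length at most $\varepsilon R$, and at most $\varepsilon^{-1}\ell^{k-1}$ steps. There are also at most $\gamma/(4\varepsilon^2)$ own steps, each of length $\varepsilon R$. Adding the two contributions gives (a).

*Proof of (c).* Suppose that a round $I$ of scale $R$ completes all its sweeps, leading from its anchor $a$ to a point $a'$ with $|a'-a|<R$. Suppose that the next round $I'$ escapes at $a''$, so that

$$|a''-a'|\ge R/2. \tag{3.5}$$

Put $p=z(I)$, $p'=z(I\cup I')$ and $d=p'-p$. By (a), $E(I\cup I')\le\gamma R^2$. Hence (3.2) gives

$$|p-a'|\le R/100,\qquad |p'-a''|\le R/100. \tag{3.6}$$

No step of $I'$ is longer than $\max\{\beta,\sqrt\gamma R\}\le R/100$, so $|a''-a'|\le0.51R$. Consequently $|d|\le R$, and both $p$ and $p'$ lie within $2R$ of $a$.

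Both points are ahead of every step of $I$. Apply (3.1) to $I$ and keep only the own steps on the left. For $x=p$ and for $x=p'$ this gives

$$2\varepsilon R\sum_{t\text{ own}}u^t\cdot(x-y^t)\le5R^2.$$

The summands are nonnegative, so $|u^t\cdot d|\le u^t\cdot(p-y^t)+u^t\cdot(p'-y^t)$. Therefore $\sum_{t\text{ own}}|u^t\cdot d|\le5R/\varepsilon$. In one of the $M_k$ sweeps, the own directions $u_1,\dots,u_k$ must satisfy

$$\sum_{j=1}^k|u_j\cdot d|\le\frac{5R}{\varepsilon M_k}=\frac{20n\varepsilon R}\gamma .$$

Let $P$ be the orthogonal projection on $V$, and put $b_j=Pu_j$. Since $u_j$ is not outside $V$, we have $|u_j-b_j|<\varepsilon^4$. Also $b_j\cdot Pd=b_j\cdot d$, so

$$\sum_{j=1}^k|b_j\cdot Pd|\le\frac{21n\varepsilon R}\gamma. \tag{3.7}$$

By the construction of a sweep, $u_j$ is outside the span of $b_1,\dots,b_{j-1}$. It follows successively that $b_j$ is at distance at least $c_{j-1}-c_k\ge c_{j-1}/2$ from that span. The $b_j$ thus form a basis of $V$, have norm at most one, and span a parallelepiped of volume at least

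$$\prod_{j=0}^{k-1}\frac{c_j}2=2^{-k}\gamma^{5^k-5}=\frac{\varepsilon}{2^k\gamma^5}.$$

The norm of a vector of the dual basis is the volume of a facet divided by the whole volume. It is therefore at most $2^k\gamma^5/\varepsilon$. Expanding $Pd$ in the dual basis and using (3.7), we obtain

$$|Pd|\le21n2^n\gamma^4R\le R/100.$$

With (3.6), this gives $|P(a''-a')|\le3R/100$.

It remains to bound the component of $a''-a'$ perpendicular to $V$. Every direction of $I'$ is within $\varepsilon^4$ of $V$, and by (a) the length of $I'$ is at most $\varepsilon^{-3}R$. That component therefore has norm at most $\varepsilon R$. Thus $|a''-a'|\le(0.03+\varepsilon)R$, contradicting (3.5). Q.E.D.

**Proof of Theorem 1:** Put $\rho_i=2^ir_0$. By Lemma 3(b), the outermost calls numbered $0,\dots,i$ have total overshoot at most $\frac43\gamma\rho_i^2\le(\rho_i/100)^2$. By (3.1), all their centers lie within $D+\rho_i/100$ of $y^*$.

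An outermost call is never interrupted. If call $i$ escapes, it does so in its first round. Then $\rho_i\le2D+\rho_i/50$, and so $\rho_i<3D$.

Let the last step of the run belong to call $i$. If $i=0$, all steps are short, and by (3.1) the centers stay within $D$ of $y^*$. If $i\ge1$, call $i-1$ escaped, so $\rho_i<6D$ and the centers stay within $2D$ of $y^*$. In both cases $\ell=\log_2(2+D/\beta)$ satisfies

$$\ell\ge1+\log_2(\rho_i/r_0)=i+1.$$

The earlier calls have one round each, and call $i$ has at most $\ell$ rounds. By Lemma 3(a),

$$T\le2\ell\cdot\varepsilon_n^{-5}\ell^{n-1}=C_n\ell^n.$$

Q.E.D.

## 4. Implementation: suboptimizing the local problem

In the decomposition problems of [10], $v$ is piecewise linear, the box is a cube, and Step 2 is carried out by outer approximation. Let

$$v(y)=\min_{k\in K}\,(f^k+h^k\cdot y),$$

with $K$ finite, and suppose that $v$ attains its maximum on $\mathbb R^n$. The local problems need not be solved to completion.

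**Step 2a:** Start from any nonempty $\bar K\subseteq K$.

**Step 2b:** Maximize $\sigma$ subject to $\sigma\le f^k+h^k\cdot y$ for $k\in\bar K$ and $\|y-y^t\|_\infty\le\beta$. Let $(\bar y,\bar\sigma)$ be optimal, let $\lambda_k$ be optimal multipliers of the cuts, and put $g=\sum_k\lambda_kh^k$.

**Step 2c:** If

$$\bar\sigma-v(\bar y)\le\tfrac12\beta\|g\|_1, \tag{4.1}$$

accept $z^t=\bar y$ and $g^t=g$. Otherwise add to $\bar K$ an index that is active at $\bar y$, and return to Step 2b.

When $v$ is a Lagrangean dual function, $g$ is the residual of the coupling constraints in the current master solution.

**Theorem 3:** For such a piecewise linear $v$, use Steps 2a–2c, and run the step rule with $\beta/2$ in place of $\beta$. If a maximizer lies at distance $D$ from $y^1$, the method stops with an exact solution after at most $C_n\log_2^n(2+2D/\beta)$ moves.

**Proof:** Whenever (4.1) fails, $v(\bar y)<\bar\sigma$, so the added index is new. Each execution of Step 2 is therefore finite.

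The $\lambda_k$ are nonnegative and sum to one. Complementary slackness gives

$$v(p)\le\bar\sigma+g\cdot(p-\bar y)\quad\text{for all }p,\qquad g\cdot(\bar y-y^t)=\beta\|g\|_1.$$

If $g=0$ is accepted, then $v(p)\le\bar\sigma\le v(\bar y)$ for all $p$, so $\bar y$ is optimal. If $g\ne0$ is accepted and $v(p)\ge v(\bar y)$, then (4.1) yields

$$g\cdot(p-y^t)\ge\tfrac12\beta\|g\|_1\ge\tfrac12\beta|g|.$$

Also $|\bar y-y^t|\le2\sqrt n\,(\beta/2)$. So the run is regular for the parameter $\beta/2$, with $F_t=v(z^t)$, and $y^*$ is ahead of every step. Apply Theorem 1. Q.E.D.

No cut has to be carried from one box to the next. The theorem counts boxes. It does not bound the number of cuts generated within a box.

## 5. Application: gradient ascent

For a smooth function no local problem is needed. The level sets already contain the balls that make a run regular.

**Theorem 4:** Let $v$ be concave on $\mathbb R^n$, with an $L$-Lipschitz gradient and a maximizer $y^*$ at distance $D$ from $y^1$. Let $\eta>0$. Perform the steps

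$$y^{t+1}=y^t+s_t\,\frac{\nabla v(y^t)}{|\nabla v(y^t)|},$$

using the step rule with $\beta=\eta/L$. After at most $C_n\log_2^n(2+LD/\eta)$ steps, the method reaches a point $y$ with

$$|\nabla v(y)|<\eta\qquad\text{and}\qquad v(y^*)-v(y)\le2D\eta.$$

**Proof:** Consider the steps taken while $|\nabla v(y^t)|\ge\eta$. Put $F_t=v(y^t)$ and $z^t=y^t+\beta u^t$.

If $|p-z^\tau|\le\beta$, then $|p-y^\tau|^2\le2\beta\,u^\tau\cdot(p-y^\tau)$. Smoothness therefore gives

$$v(p)\ge v(y^\tau)+\big(|\nabla v(y^\tau)|-L\beta\big)\,u^\tau\cdot(p-y^\tau)\ge v(y^\tau).$$

Suppose that $F_\tau\ge F_t$, and take $p=z^\tau-\beta u^t$. Then $v(p)\ge v(y^t)$, so $u^t\cdot(p-y^t)\ge0$ by concavity. This says that $z^\tau$ is ahead of step $t$. Hence the run is regular.

The standard cocoercivity inequality

$$\nabla v(y)\cdot(y^*-y)\ge|\nabla v(y)|^2/L$$

shows that $y^*$ is ahead of every step. Theorem 1 bounds the number of steps and places the final point within $2D$ of $y^*$. Concavity then gives the bound on the value. Q.E.D.

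Suppose in addition that $v$ is strongly concave with modulus $\mu$, and let $\kappa=L/\mu$. Taking $\eta=\delta\mu D$ reduces the distance to $y^*$ by the factor $\delta$ in at most $C_n\log_2^n(2+\kappa/\delta)$ gradient steps. For fixed $n$, this grows more slowly than every positive power of $\kappa$.

Theorem 4 also covers the proximal point method. Let $v$ be closed, proper and concave, with a maximizer, and let $c>0$. The envelope

$$v_c(y)=\max_p\Big\{v(p)-\frac{|p-y|^2}{2c}\Big\}$$

is concave and has the same maximizers as $v$. Its gradient is $(1/c)$-Lipschitz and points from $y$ to the proximal point. So the bound holds for $v_c$, with $L=1/c$, when only the relaxation factor is varied. For dual functions this iteration is the method of multipliers [16] with a fixed penalty and a variable dual step, and $n$ is the number of dualized constraints.

## 6. Application: comparison with line search and subgradient optimization

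Price-directed BOXSTEP combines two ingredients of [10]: long moves after each box, and moves along supergradients. Two examples in the plane show that neither gives a polylogarithmic bound in its original form.

The line search of [10] moves to the best point $y^t+\theta(z^t-y^t)$ with $\theta\ge1$. For cubes, take

$$v(x,w)=-\frac{x^2}{2\beta}-|w|.$$

At a center $(\pm\beta,w)$ with $w\le-3\beta$, the local solution is $(0,w+\beta)$. The best multiple is $\theta=2$, and the next center is $(\mp\beta,w+2\beta)$.

For balls, take

$$v(x,w)=-\frac{2x^2}{\sqrt3\,\beta}-|w|.$$

At a center $(\pm3\beta/4,w)$ with $w\le-3\beta$, the direction is $(\mp1/2,\sqrt3/2)$. The best multiple is $\theta=3$, and the next center has first coordinate $\mp3\beta/4$.

In both cases a start at $w=-D$ costs on the order of $D/\beta$ boxes. Theorem 2 gives $O(\log^2(D/\beta))$ as $D/\beta\to\infty$.

Subgradient optimization moves along the gradient of an affine piece that is active at the current point. Its slow convergence under particular step rules is classical [7]. The next example defeats all step rules at once, even those chosen with full knowledge of the function.

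**Theorem 5:** Let $T\ge1$ and $\delta=(12T)^{-1/2}$. Consider the concave function with four affine pieces

$$v(x,w)=-\max\{\,|x|+\delta w,\ \ 2|x|-2\delta w\,\}.$$

It is $3$-Lipschitz, and its maximum value $0$ is attained at the origin. Start at $(0,1)$ and take at most $T$ steps, each of arbitrary nonnegative length along the gradient of an active piece. The point reached has $v\le-1/(7\sqrt T)$.

**Proof:** The Lipschitz bound is immediate, and $v(x,w)\le-\delta|w|\le0$. Put $\Phi=w+\delta|x|$. Then $\Phi=1$ at the start, and $v\le-\delta\Phi$ everywhere.

A step for a piece of the second kind replaces $|x|$ by $\big||x|-h\big|$ and $w$ by $w+\delta h$, for some $h\ge0$. This does not decrease $\Phi$.

A piece of the first kind is active only if $|x|\le3\delta w$. Its step replaces $|x|$ by $\big||x|-h\big|$ and $w$ by $w-\delta h$. The new value of $\Phi$ is at least

$$w-\delta|x|=\Phi-2\delta|x|\ge(1-6\delta^2)\Phi .$$

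After at most $T$ steps, $\Phi\ge1-6\delta^2T=1/2$. Hence $v\le-\delta/2\le-1/(7\sqrt T)$. Q.E.D.

Some device beyond step lengths is therefore needed for nonsmooth functions. A box of any positive size is enough, and its size enters Theorem 2 only through a logarithm.

## 7. Conclusion

In fixed dimension, one step rule makes price-directed BOXSTEP polylogarithmic for all finite concave functions with a maximizer. It does the same for gradient ascent when the gradient is Lipschitz. The rule remembers only a few subspaces, anchors, scales and counters. We make no claim that it is practical as stated. The following questions remain open.

**The exponent:** We have not shown that the power $n$ of the logarithm is necessary. A bound linear in the logarithm would give ascent methods the same order as cutting plane methods in fixed dimension.

**The constant:** Some dependence on $n$ is forced by the high-dimensional lower bounds [2, 14]. We do not know whether it must be exponential.

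**Cubes:** For a cube, our moves follow the price vector. We do not know whether a step rule can achieve a polylogarithmic bound along the original direction $z^t-y^t$. The proof of Lemma 1 does not apply to that direction.

**Monotonicity and feasibility:** Our long steps may lower the objective, and they may leave a feasible set that has been replaced by a penalty. It would be useful to know how much of the gain survives when either is forbidden.
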